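# Inference on the Change Point of a Single Edge in High Dimensional Dynamic Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $T$ independent $p$-dimensional Gaussian vectors with well conditioned precision matrices, whose entries change at their own unknown times. No spacing is imposed between changes of different entries. The target is the change point of one edge. This edge changes once, by $\delta$, at least $n$ steps from either end of the sample, and each of its two rows has at most $s$ entries that are ever nonzero. For $\delta\to0$, $n\delta^2\to\infty$, $p\ge s^{2+\kappa}$ with $\kappa>0$ fixed, and $\log T=O(\log p)$, we determine exactly when an estimator can attain, uniformly, the limit distribution of the oracle least squares estimator. If every entry changes at most once, this is possible if and only if
$$s\log p/n\ \ll\ |\delta|\ \ll\ s^{-2/3}.$$
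A polynomial time estimator then attains the oracle law and gives asymptotically exact confidence sets. The upper restriction on the jump persists even when the initial and final precision matrices are known. If the other entries may change twice, the condition becomes $|\delta|\ll1/(s\log p)$. Thus the oracle law requires super-sparsity, $s\log p=o(\sqrt n)$, in the second model but not in the first.

*Keywords: asynchronous change points, graphical models, adaptation, limiting distribution, lower bounds.*

## 1 Introduction and problem formulation

When multivariate observations are ordered by time or age, one wants to know when their conditional dependence changed. Kolar and Xing (2012) and Roy et al. (2017) give error bounds for change points of graphical models. Kaul et al. (2020), the starting point of this paper, obtain limit distributions, and hence confidence intervals, under high dimensional scaling. Xu et al. (2024) do so for regression. This work leaves two questions open.

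The first concerns sparsity. For an aggregate jump size $\psi$, Kaul et al. require $s\log^{3/2}(p\vee T)=o(\psi\sqrt n)$. They prove only sufficiency, but argue by analogy with the debiased lasso that such super-sparsity is the price of inference. Xu et al. conjecture that their own strengthened condition is necessary.

The second concerns synchrony. These theories need long stretches on which a whole parameter vector is constant. In the microbiome analysis of Kaul et al., for example, all associations among 166 genera share one transition age. Entrywise fusion penalties let edges change separately (Ahmed and Xing, 2009; Hallac et al., 2017), but we know of no limit theory for an individual change time without spacing between the changes. In such a model no two observations need have the same distribution.

We treat the two questions together for Gaussian data.

**Change point problem formulation.** Let $z_t\sim N(0,\Omega_t^{-1})$, $t=1,\dots,T$, be independent. The edge weight $\omega_t=\Omega_{t,12}$ satisfies
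$$\omega_t=\omega^-\ \ (t\le\tau),\qquad \omega_t=\omega^+\ \ (t>\tau),\qquad \delta=\omega^+-\omega^-.$$
All other entries and their change times are nuisance parameters. Write $y_t=(z_{t1},z_{t2})^\top$, let $x_t$ collect the other coordinates, and let $K_t$ be the upper left $2\times2$ block of $\Omega_t$. Then
$$y_t=B_tx_t+\epsilon_t,\qquad B_t=-K_t^{-1}\Omega_{t,\{1,2\},\{3,\dots,p\}},\qquad \epsilon_t\sim N(0,K_t^{-1}),$$
with $\epsilon_t$ independent of $x_t$.

**Criterion function.** For a real sequence $Y$ and integers $n/2\le u\le T-n/2$, put
$$Q(Y,u,\omega^-,\omega^+)=\sum_{n/2<t\le u}(Y_t-\omega^-)^2+\sum_{u<t\le T-n/2}(Y_t-\omega^+)^2 .$$
The *oracle estimator* $\tau^*$ minimizes $Q$ at the true levels and the unobservable sequence
$$Y_t=\omega_t+U_t,\qquad U_t=(K_t-K_t\epsilon_t\epsilon_t^\top K_t)_{12}.$$
Here $U_t$ is the efficient influence function for an edge weight in the static model. Its variance is $\sigma_t^2=\Omega_{t,11}\Omega_{t,22}+\omega_t^2$ (Ren et al., 2015). Our estimator $\tilde\tau$ minimizes $Q$ at estimates $\hat Y,\hat\omega^\pm$ built in Section 3.

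**Key contributions.** Theorem 2.3 gives necessary and sufficient conditions for attaining the limit law of $\tau^*$, with no logarithmic gap. In the regime stated in the abstract, they are as follows.

| Changes per nuisance entry | Oracle law attainable iff | Such $\delta$ exist iff |
|---|---|---|
| at most one | $s\log p/n\ll\lvert\delta\rvert\ll s^{-2/3}$ | $s^{5/3}\log p\ll n$ |
| at most two | $\lvert\delta\rvert\ll1/(s\log p)$ | $s\log p\ll\sqrt n$ |

The first row includes Gaussian models with one common change point. It allows, for instance, $s=n^{0.55}$, $\delta=n^{-0.4}$ and $\log p\asymp\log n$. There super-sparsity fails, and the jump is far below the usual error $(s\log p/n)^{1/2}$ of a neighborhood regression.

The upper restriction has a simple explanation. The limit law is decided by $m=\delta^{-2}$ observations, which can absorb $N=o(m)$ regression parameters. We place these parameters so that $s$ nuisance steps at unknown times are approximated with total squared error $O(s^2/N)$. This error biases the partial sums, and it can be made $o(\sqrt m)$ when $s|\delta|^{3/2}\to0$. The lower bound shows that no method does better: small rearrangements of the neighboring change times can imitate a shift of $\tau$.

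Several tools are borrowed:

- Estimating an edge from bivariate residuals, and the hidden neighbor construction of Lemma A.2, come from Ren et al. (2015).
- Removing bias with many regressors is familiar from econometrics (Cattaneo et al., 2018).
- Correlating the signs of two nuisance perturbations follows Robins et al. (2009).
- Algorithm 1 combines the loss of Hyvärinen (2005) with the replacement steps of Shalev-Shwartz et al. (2010).
- Cross-fitting for change points appears in Qian et al. (2024).

**Characterization of the limit distribution.** Let $\mathbb W$ be a two sided standard Brownian motion. For an increasing function $v$, let $G_v$ be the distribution function of
$$\operatorname*{argmax}_{r\in\mathbb R}\{\mathbb W(v(r))-|r|/2\}.$$
The *oracle law* is $G_{v_T}$, where
$$v_T(r)=\delta^2\int_\tau^{\tau+r/\delta^2}\sigma^2_{\lceil t\rceil}\,dt .$$
If $\sigma_t^2$ changes only at $\tau$, this is an asymmetric law of the kind in Bai (1997). We write $G$ for the case $v(r)=r$.

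***Notation.*** Put $L=\log(p\vee T)$. We write $a\ll b$ for $a/b\to0$, and all limits are as $T\to\infty$. For a path $w=(w_t)$, $\|w\|^2=\sum_t|w_t|^2$, where $|\cdot|$ is the Euclidean norm. If $u<\tau$, then $\sum_{(\tau,u]}$ means $-\sum_{(u,\tau]}$. Positive constants $c,C$ depend only on $M$ and $\kappa$ below.

## 2 Theoretical analysis

### 2.1 Rate of convergence of the change point estimator

**Condition A (model parameters).** *Fix $q\in\{1,2\}$, and let $3\le s\le p$ and $3n\le T$.*

*(i) Each of rows 1 and 2 of $\Omega_t$ has at most $s$ entries that are nonzero at some time.*

*(ii) Each entry of these rows changes at most $q$ times.*

*(iii) The weight $\omega_t$ changes exactly once, at $\tau\in[n,T-n]$.*

**Condition B (distributions).** *The $z_t$ are independent centered Gaussian vectors. All eigenvalues of all $\Omega_t$ lie in $[1/M,M]$ for a fixed $M\ge2$.*

Subject to Condition B, the rest of $\Omega_t$ may be dense and vary arbitrarily. Let $\mathcal P_q(d)$ be the class of models satisfying Conditions A and B with $d\le|\delta|\le2d$. The models used in our lower bounds satisfy A(i) and A(ii) in every row.

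**Condition C (jump size).** *We have $\delta\to0$ and $n\delta^2\to\infty$. If $q=1$, then $sL/n\ll|\delta|\ll s^{-2/3}$. If $q=2$, then $|\delta|\ll1/(sL)$.*

Algorithm 3 below uses $q,s,n,M$, but not $\delta$. It returns $\hat Y_t$, $\hat\omega^\pm$, $\hat\sigma_t^2$ and $\tilde\tau$. Put $\hat\delta=\hat\omega^+-\hat\omega^-$.

**Lemma 2.1.** *Under Conditions A, B and C, $\hat\omega^\pm-\omega^\pm=o_p(|\delta|)$ and*
$$\max_{n/2\le u\le T-n/2}\ \frac{\big|\sum_{(\tau,u]}(\hat Y_t-Y_t)\big|}{|\delta|^{-1}+|\delta||u-\tau|}\to_p0. \tag{2.1}$$
*Also, $\delta^2\sum_{|t-\tau|\le r/\delta^2}|\hat\sigma_t^2-\sigma_t^2|\to_p0$ for each fixed $r>0$.*

**Theorem 2.1.** *(i) Under Conditions A, B and C, $\tilde\tau-\tau=O_p(\delta^{-2})$.*

*(ii) If $1/n\le d\le c$, then every estimator $\hat\tau$, even one that is given $\Omega_1$ and $\Omega_T$, satisfies*
$$\sup_{\mathcal P_1(d)}P\Big(|\hat\tau-\tau|\ge c\min\big\{n,\ s^{2/3}d^{-1},\ s^{1/2}d^{-3/2}\big\}\Big)\ge\frac14 .$$

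By (ii), the rate $d^{-2}$ itself is lost when $sd^{3/2}\to\infty$ and $nd^2\to\infty$. For a small non-vanishing jump, the worst case error cannot be $O_p(1)$ once $s$ and $n$ diverge. This differs from the common change point theory, and it is why we study vanishing jumps.

### 2.2 Asymptotic distribution of the change point estimator

For a candidate $u$, put $\hat v_u(r)=\hat\delta^2\int_u^{u+r/\hat\delta^2}\hat\sigma^2_{\lceil t\rceil}dt$. For $0<\alpha<1$, define
$$\mathcal I_\alpha=\big\{u:\ \alpha/2\le G_{\hat v_u}\big(\hat\delta^2(\tilde\tau-u)\big)\le1-\alpha/2\big\}.$$

**Theorem 2.2.** *Under Conditions A, B and C, $\delta^2(\tilde\tau-\tau^*)\to_p0$ and*
$$\sup_x\big|P\big(\delta^2(\tilde\tau-\tau)\le x\big)-G_{v_T}(x)\big|\to0. \tag{2.2}$$
*Moreover $P(\tau\in\mathcal I_\alpha)\to1-\alpha$, and $\mathcal I_\alpha$ has diameter $O_p(\delta^{-2})$.*

The converse needs enough nodes for weak edges to go unnoticed.

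**Condition D (dimension).** *For a fixed $\kappa>0$, $p\ge s^{2+\kappa}$. Also $\log T=O(\log p)$.*

Say that the oracle law is *attainable* on $\mathcal P_q(d)$ if some estimator, possibly depending on $d$, satisfies (2.2) uniformly over that class.

**Theorem 2.3 (exact range of adaptation).** *Suppose $d\to0$, $nd^2\to\infty$ and Condition D holds.*

*(i) The oracle law is attainable on $\mathcal P_1(d)$ if and only if $s\log p/n\ll d\ll s^{-2/3}$. The restriction $d\ll s^{-2/3}$ remains necessary when $\Omega_1$ and $\Omega_T$ are given.*

*(ii) It is attainable on $\mathcal P_2(d)$ if and only if $d\ll1/(s\log p)$.*

*(iii) If $d\le c\,s\log p/n$, every estimator has $\sup_{\mathcal P_1(d)}P(|\hat\tau-\tau|\ge n/2)\ge1/2-o(1)$.*

**Remark 2.1 (scope).** We do not determine the minimax rate above the range in (i). Our proofs use Gaussianity, whereas Kaul et al. allow subgaussian data. If many edges are known to change together, pooling them can improve on the rate $\delta^{-2}$. The tuning constants below are chosen for the proofs, and we report no numerical study.

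## 3 Construction of a feasible $O_p(\delta^{-2})$ estimator of $\tau$

Split the sample into four folds by the residue of $t$ modulo 4, dropping at most three final observations. The $i$th observation of each fold comes from the times $4i-3,\dots,4i$. Up to Theorem 3.1, and in Appendix B, $t$ denotes this index. A given change occurs at indices differing by at most one across folds.

A *block* $I$ is an interval of $b$ indices. Its *window* $\bar I$ is the interval of $3b$ indices whose middle third is $I$. The block is *regular* if $K_t$ equals a constant $K$ at all $12b$ time points of its window, and these lie at least $n/4$ from both ends of the sample.

From folds 1–3 we shall choose a set $I'\subseteq I$, an offset path $\check B$, and a linear space $\mathcal V$ of paths $I'\to\mathbb R^{p-2}$. In fold 4, regress both coordinates of $(y_t-\check B_tx_t)_{t\in I'}$ on the space $\{(v_t^\top x_t)_{t\in I'}:v\in\mathcal V\}$. Let $W$ be the $2\times2$ residual cross product matrix and $\nu$ the residual degrees of freedom. Define
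$$\hat K=(\nu-3)W^{-1},\qquad R=\hat K-K-\frac1b\sum_{t\in I}(K-K\epsilon_t\epsilon_t^\top K).$$
The approximation error is
$$r=\min_{\tilde B}\sum_{t\in I'}\|B_t-\check B_t-\tilde B_t\|_F^2,$$
where both rows of $\tilde B$ range over $\mathcal V$.

**Lemma 3.1.** *Assume Condition B. Let $I$ be regular, let $b\ge C$, and let $(I',\check B,\mathcal V)$ be fixed with $|I\setminus I'|+\dim\mathcal V\le N\le b/2$. Then*
$$\|ER\|\le C(r\wedge b)/b,\qquad E\|R\|^2\le C\{N+1+(r\wedge b)^2\}/b^2 .$$

The dimension of $\mathcal V$ therefore contributes variance but no bias. For $q=1$ we build $\mathcal V$ from a preliminary estimate of each row. Put $k=\lceil516M^4s\rceil$, and let $C_1=C_1(M)$ be large.

---

**Algorithm 1: estimation of row $a\in\{1,2\}$ from one fold.**

**Input:** an interval of $m$ indices and a coordinate set $P\supseteq\{1,2\}$. Put $\ell=\log(m\vee|P|)$.

**Step 1.** Cut the interval into cells with lengths between $\lceil C_1s\ell\rceil$ and twice that number. An *atom* is a path $e_l1\{t>u\}$, where $l\in P$ and $u+1$ starts a cell. We call $u$ its *knot*. The *value* of a set of atoms is the minimum over its span of
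$$\mathcal L(w)=\sum_t\{(w_t^\top z_t)^2/2-w_{ta}\}.$$

**Step 2.** Start from the empty set. While it is possible to lower the value by at least 1 by deleting at most two atoms and adding at most two, keeping at most $k$ atoms, do so. Make at most $Mm+1$ moves.

**Output:** the final set of atoms and its minimizer $\hat w$.

---

**Lemma 3.2.** *Assume Conditions A and B with $q=1$, and let $m\ge\lceil C_1s\ell\rceil$. With probability at least $1-m^{-3}$,*
$$\sum_t|\hat w_t-\Omega_te_a|^2\le C\Big(s\ell+\sum_t\sum_{l\notin P}\Omega_{t,al}^2\Big).$$

Run Algorithm 1 on all of fold 1, with $P=\{1,\dots,p\}$, for both rows. Let $S$ be the set of coordinates $l\ge3$ used in either run, so that $|S|\le2k$.

Within a window, put $\ell=\log(3b)$. For $0<h\le1$, define the geometric mesh
$$\mathcal G(u,h)=\{u\}\cup\{u\pm\lceil(1+h)^j\rceil:j\ge0\}.$$
It has at most $7\ell/h$ points in the window. Each position in the window at distance $x$ from $u$ lies within $hx$ of one of them.

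---

**Algorithm 2: choice of $(I',\mathcal V)$ for $q=1$, with budget $N$.**

Put $h=92k/N$ and $P=S\cup\{1,2\}$. Perform Steps 1–4 for $a=1,2$.

**Step 1.** Run Algorithm 1 on $\bar I$ and $P$ in fold 2. For each $l\in P\setminus\{a\}$, cut $\bar I$ at the points of $\mathcal G(u,\ell^{-2})$, where $u$ ranges over the knots of coordinate $l$ and the two ends of $\bar I$. Let $\pi_l(t)$ be the piece containing $t$.

**Step 2.** Start from $I_a=\bar I$. While some $t\in I_a$ has $\sum_l|\pi_l(t)\cap I_a|^{-1}>\ell^{-2}$, delete one such $t$.

**Step 3.** In fold 3, regress $z_{ta}$ on $z_{t,P\setminus\{a\}}$ over $t\in I_a$, with coefficient $l$ constant on each of its pieces. Call the fitted coefficient paths $\hat f_l$.

**Step 4.** Relabel $I_a$ as $1,\dots,m$. For $l\in S$, fit to $\hat f_l$ by least squares a function with one step, located in $[m/4,3m/4]$. Let $\hat u_l$ be the location, $\hat\eta_l$ the jump, and $\rho_l=(\hat\eta_l^2+1/m)^{-1}$. Form the mesh
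$$\mathcal G(\hat u_l,h\ell)\ \cup\ \Big\{\hat u_l\pm\Big\lceil\frac{\rho_l\,jh}{1-jh}\Big\rceil:\ 0\le j<1/h\Big\}. \tag{3.1}$$

**Output:** $I'=I\cap I_1\cap I_2$ and $\check B=0$. The space $\mathcal V$ consists of the paths supported on $S$ whose $l$th coordinate changes only at points of its two meshes (3.1).

---

A geometric mesh alone would lose logarithmic factors. Steps 2–4 remove them.

For $q=2$, take $I'=I$ and $\mathcal V=\{0\}$. Fit each row of $\check B$ by least squares on $I$ in fold 3, over the following finite family $\mathcal N$. Its paths have at most $2s$ nonzero coordinates, at most four jumps per coordinate, entries in $T^{-1}\mathbb Z$, and norm at most $M^2$ at each time. We do not claim polynomial time for this search.

**Theorem 3.1.** *Assume Conditions A and B. Let $I$ be regular and $b\ge C$. Then*
$$\|ER\|\le C\beta,\qquad E\|R\|^2\le C(N/b^2+\beta^2) \tag{3.2}$$
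*in each of the following cases.*

*(i) $q=1$, $n\ge CsL$, $s\log^7b\le N\le b/2$, and*
$$\beta=\frac{s^2}{Nb}+\frac1b+\frac{sL}n .$$
*Here expectations are conditional on fold 1. The bounds hold on an event of probability $1-O(T^{-3})$ that depends only on fold 1, and not on the block.*

*(ii) $q=2$, $N\ge1$ and $\beta=sL/b$.*

We now return to the original time scale.

---

**Algorithm 3: estimation of $\tau$.**

**Step 1.** With $b=\lfloor n/220\rfloor$ and $N=b/2$, choose nine disjoint windows in $(n/2,n]$. Let $\hat\omega^-$ be the median of their estimates $\hat K_{12}$. Obtain $\hat\omega^+$ likewise from $(T-n,T-n/2]$.

**Step 2.** Let $\hat d$ be the power of two with $\hat d\le|\hat\delta|<2\hat d$, and let $\hat c=\hat d\lfloor\hat\omega^-/\hat d\rfloor$. Put $\gamma=(s\hat d^{3/2})^{1/2}$ if $q=1$, and $\gamma=(sL\hat d)^{1/2}$ if $q=2$. Reset
$$b=\lceil\gamma\hat d^{-2}\rceil,\qquad N=\gamma b,\qquad\lambda=\hat d\gamma^{-3/4}.$$

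**Step 3.** Consider each block of times $(4b(i-1),4bi]$ that meets $(n/2,T-n/2]$. Compute $\hat K$ under all four cyclic rotations of the folds. For $t$ in the block, let $\hat Y_t$ be the average of the four values $\hat K_{12}$, each clipped to $[\hat c-\lambda,\hat c+\lambda]$. Let $\hat\sigma_t^2$ be $\hat K_{11}\hat K_{22}+\hat K_{12}^2$ from the first rotation, clipped to $[M^{-2},2M^2]$. Outside these blocks put $\hat\sigma_t^2=1$.

**Output:** $\tilde\tau=\operatorname{argmin}_uQ(\hat Y,u,\hat\omega^-,\hat\omega^+)$.

---

If a step is undefined, the output is arbitrary. Under Condition C this has vanishing probability. For $q=1$ the procedure takes polynomially many operations in $p$ and $T$.

## Appendix A Proofs of results in Section 2

### Proof of Lemma 2.1

In Step 1 of Algorithm 3, at most four of each group of nine windows contain a change of $K_t$. Theorem 3.1 applies to the others, since $s=o(n^{3/4})$. Condition C gives $\beta=o(|\delta|)$ for both values of $q$. These estimates, and hence their medians, have error $O_p(n^{-1/2})+o_p(|\delta|)=o_p(|\delta|)$.

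We next use Le Cam's discretization argument. With probability tending to one, $(\hat d,\hat c)$ lies in a deterministic set of bounded cardinality. Each member $(\bar d,\bar c)$ satisfies $\bar d\asymp|\delta|$ and $|\bar c-\omega^-|\le C|\delta|$. It suffices to prove the remaining claims for deterministic sequences of this kind. Then $\gamma\to0$, $b\to\infty$, $b\bar d^2\to0$ and $b=o(n)$.

If $q=1$, then $N\ge s\bar d^{-1/2}\ge s\log^7b$ eventually, and
$$s^2/(Nb)\le\gamma\bar d,\qquad1/b\le\bar d^{5/4}.$$
If $q=2$, then $sL/b\le\gamma\bar d$. In both cases $N/b^2\le\bar d^2$. Fix a rotation. When $q=1$, condition on its fold 1 and work on the event of Theorem 3.1. Uniformly over regular blocks,
$$\|ER\|=o(\bar d),\qquad E\|R\|^2\le C\bar d^2. \tag{A.1}$$

On such a block, $\hat K_{12}=\omega+\bar U+R_{12}$. Here $\bar U$ averages $b$ of the $U_t$, so $E\bar U^4\le C/b^2$. Since $|\bar c-\omega|\le\lambda/2$ eventually, clipping changes $\hat K_{12}$ by at most
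$$|\bar U|1\{|\bar U|>\lambda/4\}+|R_{12}|1\{|R_{12}|>\lambda/4\}.$$
The mean of this quantity is at most $C(b^{-2}\lambda^{-3}+\bar d^2/\lambda)=o(\bar d)$. Its second moment is at most $C(b^{-2}\lambda^{-2}+\bar d^2)=o(1/b)$. Hence $D=b(\text{clipped }\hat K_{12}-\omega-\bar U)$ satisfies
$$|ED|=o(b\bar d),\qquad ED^2=o(b).$$

Split the regular blocks into three classes by their number modulo 3. Within a class the windows are disjoint, so the variables $D$ are conditionally independent. Enumerate one class away from $\tau$ on one side. The Hájek–Rényi inequality gives, for fixed $x>0$,
$$P\Big(\max_j\frac{|\sum_{i\le j}(D_i-ED_i)|}{\bar d^{-1}+\bar dbj}>x\Big)\le\frac{o(b)}{x^2}\sum_{j\ge1}(\bar d^{-1}+\bar dbj)^{-2}=o(1).$$
The means contribute $o(\bar d)|u-\tau|$. Summing $D$ over the four rotations gives $\sum(\hat Y_t-Y_t)$ over a block. Complete regular blocks therefore contribute $o_p(1)$ to (2.1).

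At most 15 irregular blocks and two incomplete blocks remain. On each, $\sum|\hat Y_t-\omega_t|\le Cb\lambda=o(1/\bar d)$. Let $A_j$ be the largest absolute sum of the $U_t$ over a subinterval of the $j$th block from $\tau$. Doob's inequality gives $EA_j^4\le Cb^2$. Thus
$$\sum_{j\ge0}\frac{EA_j^4}{(\bar d^{-1}+\bar dbj)^4}\le C(b^2\bar d^4+b\bar d^2)\to0,$$
which completes (2.1).

Finally, (A.1) and clipping give $E|\hat\sigma_t^2-\sigma_t^2|\to0$ uniformly over regular blocks. The irregular blocks contain $O(b)=o(\delta^{-2})$ times. The last claim follows. ∎

### Proof of Theorem 2.1(i) and Theorem 2.2

Consider the absolutely continuous $v$ with $v(0)=0$ and slopes in $[M^{-2},2M^2]$. They form a compact set under locally uniform convergence. For each such $v$, the maximizer defining $G_v$ exists and is unique. It has no atoms, by the law of the iterated logarithm.

Using one Brownian path for all $v$ shows that these maximizers are uniformly tight and depend continuously on $v$. By Pólya's theorem, $v\mapsto G_v$ is continuous in the supremum norm. We may therefore argue along a subsequence on which $v_T\to v$.

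Put
$$\mathcal C(u)=\delta\sum_{(\tau,u]}U_t+\delta^2|u-\tau|/2 .$$
The oracle minimizes $\mathcal C$. When $\hat\delta/\delta>0$, the estimator $\tilde\tau$ minimizes
$$\delta\sum_{(\tau,u]}\Big(\hat Y_t-\frac{\hat\omega^-+\hat\omega^+}2\Big)=\mathcal C(u)+o_p(1)\,(1+\delta^2|u-\tau|),$$
where the remainder is uniform in $u$ by Lemma 2.1.

By the Hájek–Rényi inequality, with probability at least $1-C/r$ we have $\mathcal C(u)\ge\delta^2|u-\tau|/4$ whenever $\delta^2|u-\tau|\ge r$. Both criteria vanish at $\tau$. Hence both estimators are within $O_p(\delta^{-2})$ of $\tau$.

The $U_t$ are independent and centered, with bounded fourth moments. By the functional central limit theorem, the two criteria, linearly interpolated and evaluated at $u=\tau+r/\delta^2$, converge jointly on compact sets to the same process $\mathbb W(v(r))+|r|/2$. The argmax theorem gives $\delta^2(\tilde\tau-\tau^*)\to_p0$ and (2.2).

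Lemma 2.1 also gives $\hat v_\tau\to_pv$ locally uniformly. Hence $G_{\hat v_\tau}(\hat\delta^2(\tilde\tau-\tau))$ is asymptotically uniform on $[0,1]$, which proves the coverage. Uniform tightness bounds the diameter by $C_\alpha\hat\delta^{-2}$. ∎

### Two comparison lemmas

Both lemmas use one representation. If $y_t\sim N(0,\Theta_t^{-1})$ and $x_t\mid y_t\sim N(-H_ty_t,I)$, then
$$\Omega_t=\begin{pmatrix}\Theta_t+H_t^\top H_t&H_t^\top\\H_t&I\end{pmatrix}. \tag{A.2}$$

**Lemma A.1.** *There is an absolute constant $c_0>0$ with the following property. Let $s'\le s-2$, $J$ and $w$ be positive integers, with $m=Jw\le n$. Put $\eta^2=dJ/(2s')$ and $\theta=m\eta^2$, and suppose $dJ\le c_0$ and $\theta\le c_0$. Then there are mixtures $P_0,P_1$ over $\mathcal P_1(d)$, with $\tau=n$ and $\tau=n+m$ respectively, such that*
$$\mathrm{TV}(P_0,P_1)\le C\big(\theta\sqrt{s'/J^3}+\sqrt{\theta d}+\theta^2/m\big).$$
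*All their components have unit diagonal, $\omega^-=0$, $\omega^+=d$, and the same $\Omega_1$ and $\Omega_T$.*

*Proof.* Take $\omega_t=d\,1\{t>\tau\}$ and a unit diagonal. Only the first $s'$ rows of $H_t$ are nonzero, and each of their entries changes once, from $-\eta$ to $\eta$. Since $\|H_t\|_F^2=dJ$, the spectrum of $\Omega_t$ lies in $[1/2,2]$ for small $c_0$. So does that of its Schur complement $\Theta_t$.

Cut $(n,n+m]$ into $J$ cells of length $w$. Each row independently picks a uniform cell $i$ and two signs $(\sigma,\sigma')$, one for each of its entries. An entry changes at the left end of cell $i$ if its sign is $+$, and at the right end otherwise. The sign $\sigma$ is uniform. Under $P_0$ put $\sigma'=\sigma$, and under $P_1$ put $\sigma'=-\sigma$. All models agree outside $(n,n+m]$, so we consider only these times.

*The law of $y$.* The diagonal entries of $\Theta_t$ always equal $1-s'\eta^2$. Under $P_0$ its off-diagonal entry is $d-s'\eta^2$. Under $P_1$, in cell $i$, it is $2\eta^2N_i-s'\eta^2$, where $N_i\sim\mathrm{Bin}(s',1/J)$ counts the rows that picked this cell. Note that $2\eta^2EN_i=d$.

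Modify $P_1$ by giving $y$ its law under $P_0$, keeping the law of $x$ given $y$ and the random choices. By convexity, the Kullback–Leibler divergence from $P_1$ to the modified law is at most
$$Cm\,\mathrm{var}(2\eta^2N_1)\le C\theta d.$$
By Pinsker's inequality, the modification costs $C\sqrt{\theta d}$ in total variation.

*The law of $x$ given $y$.* The $s'$ paths $(x_{tl})_t$ are now conditionally i.i.d., with density $p_0$ or $p_1$. Let $\phi_\mu$ be the $N(\mu,I_m)$ density. The mean vector $\mu(i,\sigma,\sigma')$ equals

- $\eta(y_{t1}+y_{t2})$ before cell $i$;
- $-\eta(\sigma y_{t1}+\sigma'y_{t2})$ in cell $i$;
- $-\eta(y_{t1}+y_{t2})$ after cell $i$.

Therefore
$$p_0-p_1=\frac1{2J}\sum_{i,\sigma,\sigma'}\sigma\sigma'\phi_{\mu(i,\sigma,\sigma')}.$$

Put $\lambda_i=\eta^2\sum_{t\in\text{cell }i}|y_t|^2$. By Chebyshev's inequality, $\sum_i\lambda_i\le1$ except with probability $C\theta^2/m$. Work on this event. Let $\bar\mu$ be the prior mean of $\mu$ under $p_0$. Every mean vector satisfies $|\mu-\bar\mu|^2\le8$, so Jensen's inequality gives $p_0\ge e^{-4}\phi_{\bar\mu}$. Hence
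$$\chi^2(p_1\|p_0)\le\frac C{J^2}\sum_{i,j}\ \sum_{\text{signs}}\sigma\sigma'\tilde\sigma\tilde\sigma'\exp\big\langle\mu(i,\sigma,\sigma')-\bar\mu,\ \mu(j,\tilde\sigma,\tilde\sigma')-\bar\mu\big\rangle .$$

If $F$ is affine in $(\sigma,\sigma')$ and $|F|\le8\lambda_i$, then
$$\Big|\sum_{\sigma,\sigma'}\sigma\sigma'e^{F(\sigma,\sigma')}\Big|\le C\lambda_i^2, \tag{A.3}$$
because the constant and linear Taylor terms cancel.

In the inner product above, cells other than $i,j$ contribute a bounded term free of the signs. Cell $i$ contributes a function $F$ as in (A.3). When $i=j$, the sum over signs is thus $O(\lambda_i^2)$. When $i\ne j$, cell $i$ involves only $(\sigma,\sigma')$ and cell $j$ only $(\tilde\sigma,\tilde\sigma')$. The sum then factorizes and is $O(\lambda_i^2\lambda_j^2)$.

It follows that $\chi^2(p_1\|p_0)\le CJ^{-2}\sum_i\lambda_i^2$, and the expectation of this bound is at most $C\theta^2/J^3$. The conditional divergence of all $s'$ paths is at most $s'\chi^2$. The inequalities of Pinsker and Jensen finish the proof. ∎

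**Lemma A.2.** *Assume Condition D and put $s'=s-2$. At $m\to\infty$ time points, use (A.2) with a common $\Theta$ whose spectrum lies in $[1/2,2]$. Under $P_0$ let $H=0$. Under $P_1$ let $H$ have rows $(\zeta/s')^{1/2}(1,1)$ on a uniformly random set of $s'$ nodes, and zero rows elsewhere. If $m\zeta\le c\,s\log p$, then $\mathrm{TV}(P_0,P_1)\to0$.*

*Proof.* The law of $y$ is the same in both cases, and $\sum_t(y_{t1}+y_{t2})^2\le5m$ with probability tending to one. Let $X$ be the overlap of two independent copies of the random set. Conditionally on such $y$,
$$1+\chi^2\le Ee^{5m\zeta X/s'}\le\exp\Big\{\frac{s'^2}{p-2}\,e^{5m\zeta/s'}\Big\}.$$
Since $s^2/p\le p^{-\kappa/(2+\kappa)}$ and $p\to\infty$, the right side tends to one for small $c$. ∎

By (A.2), these hidden neighbors add $\zeta$ to every entry of $K_t$.

### Proof of Theorem 2.1(ii)

Apply Lemma A.1 with $s'=s-2$ and $J=\lfloor\min(s'^{1/3},c_0/d)\rfloor$. For a small constant $c_1$, take
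$$w=\big\lfloor\min\{n,\ 2c_1\sqrt{s'J}/d\}/J\big\rfloor .$$
The assumption $1/n\le d\le c$ ensures $J,w\ge1$. Also $\theta\le c_1\sqrt{J^3/s'}\le c_1$, so the total variation is at most $1/2$. Under one of the mixtures, the error is therefore at least $m/2$ with probability at least $1/4$. Finally $m\ge c\min\{n,\sqrt{sJ}/d\}$, which is the stated bound. ∎

### Proof of Theorem 2.3

Under Condition D, $L\asymp\log p$. Theorem 2.2 holds along every sequence of models, which gives sufficiency.

For necessity, suppose $\hat\tau$ attains the oracle law. In all models below, $\sigma_t^2\to1$ uniformly. Thus $\delta^2(\hat\tau-\tau)$ has limit $G$ under each mixture. We pass to subsequences on which a stated condition fails.

*Suppose $sd^{3/2}\ge2\gamma_0>0$.* Fix a large $A$. Apply Lemma A.1 with
$$s'=\lfloor\gamma_0d^{-3/2}\rfloor,\qquad J=\lceil As'^{1/3}\rceil,\qquad w=\lfloor c_0/(J\eta^2)\rfloor .$$
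Then $dJ\to0$, $w\to\infty$, $\theta\to c_0$, and
$$md^2\to x_A=2c_0\gamma_0^{2/3}/A.$$
In particular $m\le n$ eventually. The total variation is at most $CA^{-3/2}+o(1)$. The event $\{\hat\tau\le n\}$ has limiting probabilities $G(0)$ and $G(-x_A)$, so
$$G(0)-G(-x_A)\le CA^{-3/2}.$$
The density of $G$ is continuous and equals $1/2$ at zero. The left side is therefore of order $1/A$, a contradiction for large $A$. Both mixtures share $\Omega_1$ and $\Omega_T$, so knowing these matrices does not help.

*Suppose $s\log p/(nd)\ge\gamma_0>0$.* Let $\Omega_t=I$ for $t>n$. For $t\le n$ use Lemma A.2, where $\Theta$ has unit diagonal and off-diagonal entry $d$. Take $\zeta=c_2d$, with $c_2\in(0,1]$ a sufficiently small fixed number. Both laws are mixtures over $\mathcal P_1(d)$ with $\tau=n$. Their jump sizes are $d$ and $(1+c_2)d$. The event $\{d^2(\hat\tau-n)\le1\}$ has limiting probabilities $G(1)<G((1+c_2)^2)$, contradicting Lemma A.2. This proves (i).

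*Suppose $q=2$ and $ds\log p\ge\gamma_0>0$.* Put $m=\lfloor xd^{-2}\rfloor$ for a small fixed $x>0$. Under $P_0$, let $\omega_t=d\,1\{t>n+m\}$, with all other entries those of the identity. Under $P_1$, add hidden neighbors on $(n,n+m]$, with $\Theta=I$ and $\zeta=d$. Then $\omega_t=d\,1\{t>n\}$, and each other entry changes at most twice. The event $\{\hat\tau\le n\}$ has limiting probabilities $G(-x)<G(0)$, contradicting Lemma A.2. This proves (ii).

For (iii), add hidden neighbors with $\Theta=I$ and $\zeta=d$ on $[1,n]$, or on $[1,2n]$, and let $\Omega_t=I$ afterwards. The change points are $n$ and $2n$. By Lemma A.2, both mixtures are within $o(1)$ in total variation of the law with $\Omega_t\equiv I$, and hence of each other. ∎

## Appendix B Proofs of results in Section 3

For $q=1$ we repeatedly use the bound
$$\sum_l(\Omega_{T,al}-\Omega_{1,al})^2\le M^2, \tag{B.1}$$
where $\Omega_1$ and $\Omega_T$ are the initial and final matrices. Thus moving every change in a row by at most $j$ indices alters its path by at most $M^2j$ in squared norm. In particular, passing between folds costs $O(1)$.

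### Proof of Lemma 3.1

Condition on the $x_t$. Let $\Pi$ be the $b\times b$ orthogonal projector onto the residual space, extended by zero outside $I'$. Its rank is $\nu\ge b-N$. Let $\mathsf E$ have rows $\epsilon_t^\top$. Let $\Gamma$ be $\Pi$ times the matrix with rows $((B_t-\check B_t-\tilde B_t)x_t)^\top$ for the optimal $\tilde B$, and zero rows outside $I'$. Put $\rho=\|\Gamma\|_F^2$. Unconditionally, $E\rho\le Cr$ and $E\rho^2\le Cr^2$. We have
$$W=W_0+D,\qquad W_0=\mathsf E^\top\Pi\mathsf E,\qquad D=\mathsf E^\top\Gamma+\Gamma^\top\mathsf E+\Gamma^\top\Gamma .$$

Projecting out the two columns of $\Gamma$ shows that $W$ and $W_0$ both dominate a Wishart matrix with scale $K^{-1}$ and $\nu'\ge\nu-2$ degrees of freedom. The diagonal entries of its inverse are distributed as $K_{aa}/\chi^2_{\nu'-1}$. Hence $W^{-1}$ and $W_0^{-1}$ are $O(1/b)$ in $L^{16}$. This gives $E\|R\|^2\le C$, so we may assume $r\le b$.

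Now use
$$W^{-1}-W_0^{-1}=-W^{-1}DW_0^{-1}=-W_0^{-1}DW_0^{-1}+W_0^{-1}DW^{-1}DW_0^{-1}. \tag{B.2}$$
The term $W_0^{-1}(\mathsf E^\top\Gamma+\Gamma^\top\mathsf E)W_0^{-1}$ is odd in $\mathsf E$, so it has mean zero. Also $D$ is $O(\sqrt\rho+\rho)$ in $L^{16}$. Put $\hat K_0=(\nu-3)W_0^{-1}$. By Hölder's inequality, $\hat K-\hat K_0$ has conditional mean $O(\rho/b+\rho^2/b^2)$ and conditional second moment $O((1+\rho^2)/b^2)$.

The inverse Wishart mean gives $E\hat K_0=K$. Applying (B.2) around $(\nu-3)K^{-1}$ gives
$$\hat K_0=K-K\{W_0/(\nu-3)-K^{-1}\}K+O_{L^2}(1/b).$$
Since $I-\Pi$ has rank at most $N$,
$$W_0-\nu K^{-1}=\mathsf E^\top\mathsf E-bK^{-1}+O_{L^2}(\sqrt N).$$
Replacing $\nu-3$ by $b$ in the denominator costs $O((N+1)b^{-3/2})$ in $L^2$. So $\hat K_0-K-b^{-1}\sum_t(K-K\epsilon_t\epsilon_t^\top K)$ is centered, with second moment $O((N+1)/b^2)$. Averaging over $x$ proves the lemma. ∎

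### Proof of Lemma 3.2

Put $w_t^*=\Omega_te_a$. Let $\bar w_t$ be the restriction to $P$ of $w^*$ at the first index of the cell containing $t$. It has at most $s$ nonzero coordinates, each with at most one step. By (B.1), $\|\bar w-w^*\|^2$ obeys the bound claimed for $\hat w$.

For $C_1$ large, the following two statements hold with probability at least $1-m^{-3}$.

(a) For every path $v$ that is constant on cells and uses at most $k+s$ coordinates of $P$,
$$\|v\|^2/(2M)\le\sum_t(v_t^\top z_t)^2\le2M\|v\|^2.$$
This is Bernstein's inequality in each cell, with a union bound over cells, supports, and a $1/4$-net of each unit sphere.

(b) For every $v$ in the span of at most $k+2s$ atoms,
$$|\langle\nabla\mathcal L(\bar w),v\rangle|\le F\|v\|,\qquad F=C\sqrt{s\ell}+M\|\bar w-w^*\|.$$
Indeed, the mean is $\sum_tv_t^\top\Omega_t^{-1}(\bar w_t-w_t^*)$. By Bernstein's inequality, the centered sum of $z_{tl}z_t^\top\bar w_t$ over any run $\pi$ of cells is at most $C\sqrt{|\pi|\ell}$ in absolute value, simultaneously for $l\in P$. The path $v$ has at most $k+2s$ nonzero constant pieces, so Cauchy–Schwarz applies.

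By (a), $\mathcal L\ge-Mm$ on every admissible span. The algorithm thus stops because no move is available. Let $w$ be its output, $\Delta=\bar w-w$ and $D=\|\Delta\|$. Suppose $D\ge4MF$. Then (a) and (b) give
$$-\langle\nabla\mathcal L(w),\Delta\rangle\ge D^2/(4M).$$

Let $\Pi$ project orthogonally onto the current span. It acts coordinatewise, and $\nabla\mathcal L(w)$ is orthogonal to its range. The path $\Delta-\Pi\Delta=\bar w-\Pi\bar w$ has norm at most $D$ and at most $s$ nonzero coordinates. One of these coordinates, normalized to a unit path $g$, therefore satisfies
$$-\langle\nabla\mathcal L(w),g\rangle\ge D/(4M\sqrt s).$$
Representing $g$ needs at most two new atoms. If the current set has at most $k-2$ atoms, put $v=0$. Otherwise we delete two atoms, as follows.

List the knots of coordinate $l$ in increasing order, and let $\pi_i$ be the piece following its $i$th knot. Call knot $i\ge2$ *removable* if $\bar w_l$ is constant on $\pi_{i-1}\cup\pi_i$. It is removed by averaging $w_l$ over this union. Call the first knot removable if $\bar w_l\equiv0$. It is removed by setting $w_l=0$ on $\pi_1$. In either case the squared norm of the modification is at most that of $\Delta_l$ on the affected set.

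At most $3s$ knots are not removable. Knots whose numbers have equal parity affect disjoint sets. Hence two knots can be removed by a modification $v$ in the current span with
$$\|v\|^2\le4D^2/(k-1-3s).$$
The path $g$ has no jump at a removable knot, and it is orthogonal to $v$. So $w+v+xg$ is reachable in one move for any real $x$. Taking $x=D/(8M^2\sqrt s)$ and using (a),
$$\mathcal L(w+v+xg)-\mathcal L(w)\le-\frac{D^2}{64M^3s}+\frac{4MD^2}{k-1-3s}\le-\frac{D^2}{128M^3s}.$$
Since no move is available, $D^2<128M^3s$. In all cases, then, $D^2\le16M^2F^2+128M^3s$. ∎

### A lemma on the mesh (3.1)

**Lemma B.1.** *Let $f\in\mathbb R^m$ have one step, of size $\eta$, at $u\in[m/4,3m/4]$. Apply Step 4 of Algorithm 2 to $f+e+\xi$, with $h\ell\le1$. Here $e$ is arbitrary, and $\xi$ is centered Gaussian with covariance at most $4M^2I$. Then there is $Z\ge0$, with $EZ^4\le C$, such that*
$$\eta^2\,\mathrm{dist}(u,\text{mesh})\le Ch\{(1+Z)^2+\ell\|e\|^2\}.$$

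*Proof.* Let $g$ be the fit, $D=\|g-f\|^2$ and $x=|\hat u-u|$. Write
$$g-f=\alpha_11_{\{t\le\hat u\}}+\alpha_21_{\{t>\hat u\}}\pm\eta1_{\{t\text{ between }u\text{ and }\hat u\}}.$$
Both steps lie in the middle half, so $\alpha_1^2+\alpha_2^2\le4D/m$. Consequently
$$\eta^2x\le6D,\qquad m(\hat\eta-\eta)^2\le8D. \tag{B.3}$$

Let $\Xi_j=\sum_{t\le j}\xi_t$, and define
$$Z_1=\max_j\Xi_j^2/m,\qquad Z_2=\max_j\{|\eta||\Xi_j-\Xi_u|-\eta^2|j-u|/24\}.$$
The least squares inequality and (B.3) give
$$D\le2\langle e+\xi,g-f\rangle\le2\|e\|\sqrt D+C\sqrt{Z_1D}+2Z_2+D/2 .$$
Hence $D\le C(\|e\|^2+Z)$, where $Z=Z_1+Z_2$.

The variable $Z^4$ is a convex function of $\xi$. By Jensen's inequality, its mean can only increase when independent Gaussian noise is added to make the covariance $4M^2I$. In that case Doob's inequality bounds $EZ_1^4$. The exponential martingale inequality gives $P(Z_2>y)\le4e^{-cy}$, uniformly in $\eta$ and $m$. Thus $EZ^4\le C$.

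The geometric part of (3.1) has a point within $h\ell x$ of $u$. For the second part, put $\rho=(\hat\eta^2+1/m)^{-1}$. Before rounding, its distances from $\hat u$ are the preimages of $0,h,2h,\dots$ under the concave map $y\mapsto y/(\rho+y)$. It therefore has a point within $h\rho(1+x/\rho)^2$ of $u$. By (B.3), both $\eta^2(\rho+x)$ and $1+x/\rho$ are at most $C(1+D)$. We conclude that
$$\eta^2\,\mathrm{dist}(u,\text{mesh})\le Ch\min\{\ell D,(1+D)^2\}.$$
Use the first term if $\|e\|^2>Z$, and the second otherwise. ∎

### Proof of Theorem 3.1(i)

*Screening.* By Lemma 3.2 applied to fold 1, with probability $1-O(T^{-3})$,
$$\sum_t\sum_{l\notin S\cup\{1,2\}}\Omega_{t,al}^2\le CsL,\qquad a=1,2.$$
At any time, each entry is constant either throughout the past or throughout the future. For a time at least $n/4$ from both ends, each side contains at least $n/20$ observations of fold 1. At every such time,
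$$\sum_{l\notin S\cup\{1,2\}}\Omega_{t,al}^2\le\mu:=CsL/n. \tag{B.4}$$
Fix fold 1 on this event.

*Step 1.* Lemma 3.2 gives $\|\hat w-w^*\|^2\le C(s\ell+b\mu)$ in fold 2, except with probability $b^{-3}$. Suppose coordinate $l$ of $w^*$ has a step of size $\eta$ at distance $x$ from the nearest of its knots and the window ends. Then $\hat w_l$ is constant on the $2x$ indices around the step, so $\eta^2x\le2\|\hat w_l-w_l^*\|^2$. Moving the step to the mesh costs at most $\ell^{-2}\eta^2x$.

Let $f_{tl}=-\Omega_{t,al}/K_{aa}$, $l\ne a$, be the true regression coefficients in fold 3. Together with (B.1) and (B.4), the preceding bound gives a path $\bar f$, supported on $P\setminus\{a\}$ and constant on the pieces, with
$$\|f-\bar f\|^2\le C(s/\ell+1+b\mu). \tag{B.5}$$
The number of pieces is $N_1\le Cs\ell^3$. Fix fold 2 on this event.

*Step 2.* Consider the sum, over all pieces $\pi$, of the harmonic numbers of order $|\pi\cap I_a|$. Initially it is at most $N_1(1+\ell)$. Each deletion lowers it by more than $\ell^{-2}$. At most $Cs\ell^6$ indices are therefore deleted.

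Each mesh (3.1) has at most $11/h$ points, so $\dim\mathcal V\le46k/h=N/2$. Since $N\ge s\log^7b$, for large $b$ we have $h\ell\le1$ and $|I\setminus I'|+\dim\mathcal V\le N$. These counting bounds hold for all data.

*Step 3.* Use the orthonormal basis $e_l1_{\pi\cap I_a}/|\pi\cap I_a|^{1/2}$ for the coefficient paths, omitting empty pieces. Let $\varphi_t$ be the corresponding design rows. They are independent Gaussian vectors with
$$\sum_tE\varphi_t\varphi_t^\top\succeq I/M,\qquad E|\varphi_t|^2\le M\ell^{-2}.$$
Replace $\varphi_t$ by zero when $|\varphi_t|^2>12M\ell^{-2}$, an event of probability at most $1/12$. By Cauchy–Schwarz and the Gaussian fourth moment, this retains at least half of $E\varphi_t\varphi_t^\top$. The matrix Chernoff inequality then gives $\sum_t\varphi_t\varphi_t^\top\succeq I/(4M)$, except with probability $N_1e^{-c\ell^2}\le b^{-3}$.

The regression errors are Gaussian, independent of all $z_{t,-a}$, and have variance at most $M$. On the last event we can thus write $\hat f_l=f_l+e_l+\xi_l$. Given the $z_{t,-a}$, each $\xi_l$ is centered Gaussian with covariance at most $4M^2I$. Moreover,
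$$\sum_l\|e_l\|^2\le2\|f-\bar f\|^2+8M\sum_t\{(f_t-\bar f_t)^\top z_{t,-a}\}^2 .$$
By (B.5), the right side has $L^2$ norm at most $C(s/\ell+1+b\mu)$.

*Step 4.* Only $O(b/\ell)$ indices were deleted. So for $l\in S$, either $f_l$ is constant on $I\cap I_a$, or its step lies in the middle half of $I_a$. In the latter case, move the step to the nearest point of (3.1), and bound the cost by Lemma B.1.

Doing this for both rows approximates $\Omega_{t,\{1,2\},S}$ by a path with rows in $\mathcal V$. Multiplication by $-K^{-1}$ preserves this property. After passing to fold 4 and using (B.4),
$$r\le Ch\sum_{a,l}\{(1+Z_{al})^2+\ell\|e_{al}\|^2\}+C(1+b\mu),$$
except with probability $4b^{-3}$. Minkowski's inequality and $h\ell\le1$ give
$$\|r\wedge b\|_{L^2}\le C(hs+1+b\mu)\le Cb\beta.$$
Apply Lemma 3.1 conditionally on folds 1–3, and average. ∎

### Proof of Theorem 3.1(ii)

We have $\log|\mathcal N|\le CsL$. Rounding a true row of $B$ toward zero gives a member of $\mathcal N$ at squared distance at most $2s$. For a candidate with error path $\Delta$, the excess loss is
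$$\sum_t\{(\Delta_t^\top x_t)^2-2\epsilon_{ta}\Delta_t^\top x_t\}.$$
Its mean lies between $\|\Delta\|^2/M$ and $M\|\Delta\|^2$. Since $|\Delta_t|\le C$, its centered summands have subexponential norms at most $C|\Delta_t|$.

By Bernstein's inequality, with probability $1-T^{-3}$ the deviations are at most $C(\|\Delta\|\sqrt{sL}+sL)$ throughout $\mathcal N$. The fitted row therefore has $\|\Delta\|^2\le CsL$. The true paths in folds 3 and 4 differ at no more than $4s$ indices. Hence $\|r\wedge b\|_{L^2}\le CsL$, and Lemma 3.1 with budget zero gives (3.2). ∎

## Appendix C Auxiliary results

1. **Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1). Let $X_t$ be independent and centered, with subexponential norms at most $a_t$. With probability at least $1-2e^{-x}$, $|\sum X_t|\le C\{(x\sum a_t^2)^{1/2}+x\max a_t\}$.

2. **Hájek–Rényi inequality** (Hájek and Rényi, 1955). For independent centered $X_j$ and positive nondecreasing $w_j$, $P(\max_j|\sum_{i\le j}X_i|/w_j\ge x)\le x^{-2}\sum_j\mathrm{var}(X_j)/w_j^2$.

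3. **Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $X_t$ be independent positive semidefinite $N\times N$ matrices with $\|X_t\|\le a$ and $\sum EX_t\succeq\mu I$. Then $P(\lambda_{\min}(\sum X_t)\le\mu/2)\le Ne^{-\mu/(8a)}$.

4. **Argmax theorem** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose processes converge weakly, uniformly on compact sets, to a continuous process with a unique, tight maximizer. Then any tight sequence of their maximizers converges weakly to it.

5. **Uniqueness** (Kim and Pollard, 1990, Lemma 2.6). A continuous Gaussian process on $\mathbb R$ whose increments have positive variance almost surely has at most one maximizer.

6. **The law $G$** (Yao, 1987). It has the positive density $\frac32e^{|x|}\Phi(-\frac32\sqrt{|x|})-\frac12\Phi(-\frac12\sqrt{|x|})$, where $\Phi$ is the standard normal distribution function.

7. **Overlap of random sets** (Hoeffding, 1963, Theorem 4). For two independent uniform $k$-subsets of an $N$-set, the overlap $X$ satisfies $Ee^{xX}\le\{1+(k/N)(e^x-1)\}^k$.
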